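# When confidence sequences for linear functionals escape the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence sequence covers its target at all sample sizes simultaneously. For a normal mean this costs a factor $\sqrt{\ln\ln n}$ in length. We show that for linear functionals in Gaussian white noise the cost can often be avoided, by letting an adaptive estimator decide when error probability is spent. Suppose that the parameter space is a uniformly convex ball and the modulus of continuity has order $\epsilon^r$, $0<r<1$. Then one confidence sequence has, at every function in the ball, expected length at most a constant times the fixed sample minimax length. The only exceptions up to sample size $N$ are $O((\ln\ln N)^C)$ dyadic ranges of $n$, which depend on the function. This conclusion fails for Lipschitz classes of exponent less than one. For a general convex space, under a mild condition on the modulus, the iterated logarithm enters the length over a convex subset only through the modulus of that subset. Over sufficiently smoother subsets, and with sets that need not be intervals, the expected time to exclude a nearby false value can be brought arbitrarily close to Wald's lower bound.

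*Keywords:* adaptive estimation; confidence sequences; expected length; modulus of continuity; superefficiency; white noise model

## 1. Introduction

Consider the white noise model with a sample size that is allowed to grow. An unknown $f$ lies in a convex subset $\mathcal F$ of a real separable Hilbert space $H$, and we observe

$$S_n(h)=n\langle f,h\rangle+W_n(h),\qquad h\in H,\quad n\ge0,\tag{1}$$

where $W$ is a cylindrical Brownian motion. For fixed $n$, $S_n/n$ is the usual observation with noise level $n^{-1/2}$.

Let $T$ be a linear functional. For a non-empty convex $\mathcal G\subset\mathcal F$, the ordered modulus of continuity is

$$\omega(\epsilon,\mathcal G,\mathcal F)=\sup\{Tg-Tf:\ \|g-f\|\le\epsilon,\ f\in\mathcal G,\ g\in\mathcal F\}.\tag{2}$$

The between-class modulus $\omega_+(\epsilon,\mathcal G,\mathcal F)$ has $|Tg-Tf|$ in place of $Tg-Tf$. Write $\omega(\epsilon,\mathcal F)=\omega_+(\epsilon,\mathcal F,\mathcal F)$, which is assumed finite. For fixed $n$ the minimax length of a confidence interval for $Tf$ has order $\omega(n^{-1/2},\mathcal F)$ (Donoho 1994).

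At a fixed sample size, adaptive estimators are of little help in constructing such intervals. Over a symmetric space no honest interval has a smaller order of length at an interior point (Low 1997; Cai and Low 2004). Cai and Low (2005) showed further that centring on an adaptive estimator makes an interval longer than necessary.

This paper considers another performance measure, coverage at all sample sizes at once, and finds that adaptive estimators then bring an unbounded gain. A family of sets $C_n$, each depending on the data up to time $n$, is a *confidence sequence* of level $1-\alpha$ over $\mathcal F$ if

$$P_f(Tf\in C_n\text{ for all }n)\ge1-\alpha\qquad\text{for all }f\in\mathcal F.\tag{3}$$

Such a sequence remains valid under any stopping rule. The standard construction replaces $n$ by $n/\ln\ln n$ in the length, at every $f$. We show that for Sobolev balls and many other spaces, each $f$ need pay this price only at very few sample sizes.

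Section 2 turns any pilot estimator into a confidence sequence, in which $\ln\ln n$ is replaced by the logarithm of the number of mistakes the pilot has made. Section 3 contains the main result, Theorem 3. It rests on a pilot whose expected number of mistakes is bounded over an entire uniformly convex space. That section also gives an exact constant for the time needed to exclude a false value. Proofs are in Section 4.

## 2. Bounds on expected length

Except in Section 3.3, the sets $C_n$ are intervals, and $L(C_n)$ denotes length. The exclusion times $\tau(\theta)=\inf\{n:\theta\notin C_n\}$ are assumed to be stopping times. Put

$$\epsilon_k=2^{-k/2},\qquad k(n)=\lfloor\log_2n\rfloor-1.$$

Ordered moduli are concave and non-decreasing. Hence all the moduli above are subadditive and satisfy $\omega(c\epsilon)\le\max(1,c)\,\omega(\epsilon)$. We use these facts without comment.

### 2.1. Fixed sample intervals and confidence sequences

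Let $\alpha<\frac12$ and let $z_\alpha$ be the upper $\alpha$ point of the standard normal distribution. Cai and Low (2004) proved that any interval $CI$ with coverage $1-\alpha$ over $\mathcal F$ at sample size $n$ satisfies

$$\sup_{f\in\mathcal G}E_fL(CI)\ge(\tfrac12-\alpha)\,\omega_+(z_\alpha/\sqrt n,\mathcal G,\mathcal F),\tag{4}$$

and that this order is attainable. The bound applies in particular to each member of a confidence sequence.

Confidence sequences go back to Darling and Robbins (1967); see Howard et al. (2021) for a modern account. The usual device is to spend error probability of order $\alpha/k^2$ at time $2^k$. Here this gives length of order $\omega(\sqrt{\ln\ln n/n},\mathcal F)$. The sequences of Chowdhury and Gopalan (2017) for reproducing kernel Hilbert spaces cover the whole function, and carry a growing information-gain factor.

Farrell (1964) showed that an iterated logarithm is unavoidable in one-parameter problems. Duchi and Haque (2024) give corresponding lower bounds for time-uniform estimation.

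### 2.2. Confidence sequences guided by a pilot

We need a uniform version of a regularity condition used by Cai and Low (2005). It holds whenever the modulus has the order of a positive power of $\epsilon$.

**Condition A.** The modulus $\omega$ satisfies $\omega(1)>0$ and, for some $A\ge1$ and $r>0$,

$$\omega(t\epsilon)\le At^r\omega(\epsilon),\qquad 0<t\le1,\quad 0<\epsilon\le1.$$

A *pilot* is any sequence of non-empty closed intervals $I_k$, $k\ge0$, with $I_k$ depending on the data up to time $2^k$. No coverage is required of it. Its error and its number of past mistakes are

$$\rho_k=\sup_{\theta\in I_k}|\theta-Tf|,\qquad N_k=\#\{i<k:Tf\notin I_i\}.$$

**Theorem 1.** *Let $\mathcal G\subset\mathcal F$ be convex and let $\omega_+(\cdot,\mathcal G,\mathcal F)$ satisfy Condition A. For every pilot and every $0<\alpha<1$ there is a confidence sequence of level $1-\alpha$ over $\mathcal F$ such that, for $f\in\mathcal G$, $n\ge2$ and $k=k(n)$,*

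$$E_fL(C_n)\le4E_f\rho_k+C\,\omega_+\!\left(\sqrt{\frac1n\ln\frac{2+E_fN_k}{\alpha}},\ \mathcal G,\mathcal F\right).\tag{5}$$

*The constant $C$ depends only on $A$ and $r$.*

Since $N_k\le\log_2n$, the second term is never of larger order than the usual iterated logarithm bound. The construction tests a value $\theta$ only when the pilot disagrees with it, and each $\theta$ keeps its own account of error probability spent. The principle of charging only for disagreements is familiar from the reusable holdout of Dwork et al. (2015).

**Corollary 1.** *Under the conditions of Theorem 1 there is a confidence sequence of level $1-\alpha$ over $\mathcal F$ such that, for all $n\ge16$,*

$$\sup_{f\in\mathcal G}E_fL(C_n)\le C\left\{\omega_+\!\left(\sqrt{\frac{\ln(2/\alpha)}n},\mathcal G,\mathcal F\right)+\omega\!\left(\sqrt{\frac{\ln\ln n}n},\mathcal G\right)\right\}.\tag{6}$$

Thus the cost of coverage over the large space and the cost of time-uniformity over the small space add rather than multiply. Countably many subsets $\mathcal G_i$ can be treated at once by intersecting sequences of levels $1-\alpha_i$ with $\sum\alpha_i=\alpha$.

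For fixed $\alpha<\frac12$ the first term of (6) is necessary by (4). The next result, which adapts Farrell's argument, deals with the second.

**Theorem 2.** *Let $\alpha<\frac12$ and let $\mathcal G\subset\mathcal F$ be convex and symmetric about zero. For every confidence sequence of level $1-\alpha$ over $\mathcal F$,*

$$\sup_{f\in\mathcal G}E_fL(C_n)\ge c\,\omega\!\left(\sqrt{\frac{\ln\ln n}n},\mathcal G\right)\tag{7}$$

*for all $n=2^k$ with $k$ outside a set of density zero. Here $c>0$ depends only on $\alpha$.*

### 2.3. Example

Let $H=L_2(-\frac12,\frac12)$, $Tf=f(0)$ and

$$F(\beta,M)=\{f:|f(x)-f(y)|\le M|x-y|^\beta\}.$$

Take $\mathcal F=F(\beta_2,M)$ and $\mathcal G=F(\beta_1,M)$ with $0<\beta_2<\beta_1\le1$. The modulus of $F(\beta,M)$ has order $\epsilon^{2\beta/(2\beta+1)}$. The ordered and between-class moduli have the same order as the modulus of $\mathcal F$. Applying Corollary 1 to both $\mathcal G$ and $\mathcal F$ gives one sequence with

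$$\sup_{f\in\mathcal G}E_fL(C_n)\le Cn^{-\beta_2/(2\beta_2+1)},\qquad \sup_{f\in\mathcal F}E_fL(C_n)\le C\left(\frac{\ln\ln n}{n}\right)^{\beta_2/(2\beta_2+1)}.$$

By (4) and (7) neither rate can be improved. The first is the best rate available even when $n$ is fixed in advance, so any amount of extra smoothness removes the price of continuous monitoring. In contrast, (7) with $\mathcal G=\mathcal F$ shows that a sequence of non-random length pays the iterated logarithm at every $f$.

## 3. Confidence sequences without the iterated logarithm

### 3.1. Uniformly convex parameter spaces

For a large family of spaces no extra smoothness is needed. Let

$$\|x\|_{\mathcal F}=\inf\{s>0:x\in s(\mathcal F-\mathcal F)\}.$$

**Condition B.** There are a function $\Psi:\mathcal F\to[0,1]$ and constants $c_0>0$, $q\ge2$ such that, for all $f,g\in\mathcal F$,

$$\Psi\Big(\frac{f+g}2\Big)\le\frac{\Psi(f)+\Psi(g)}2-c_0\|f-g\|_{\mathcal F}^q.$$

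Pisier (1975) proved that every uniformly convex space has an equivalent norm $|\cdot|$ satisfying $|\frac{f+g}2|^q+c|f-g|^q\le\frac12(|f|^q+|g|^q)$ for some $q\ge2$ and $c>0$. Hence Condition B holds for every ball of such a space.

**Theorem 3.** *Let $\mathcal F$ be convex and satisfy Condition B. Suppose that $\omega(\epsilon,\mathcal F)\asymp\epsilon^r$ on $(0,1]$, where $0<r<1$. For every $0<\alpha<1$ there is a confidence sequence of level $1-\alpha$ over $\mathcal F$ with the following two properties.*

*(i) For every $f\in\mathcal F$ there is a set of integers $\mathcal K_f$, with $\#(\mathcal K_f\cap[0,K])\le C(\ln K)^C$ for all $K\ge3$, such that*

$$E_fL(C_n)\le C\,\omega\!\left(\sqrt{\frac{\ln(2/\alpha)}n},\mathcal F\right)\qquad\text{whenever }n\ge2\text{ and }k(n)\notin\mathcal K_f.\tag{8}$$

*(ii) For every $f\in\mathcal F$ and every $n\ge16$,*

$$E_fL(C_n)\le C\,\omega\!\left(\sqrt{\frac{\ln(2/\alpha)+\ln\ln n}n},\mathcal F\right).\tag{9}$$

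*The constant $C$ does not depend on $f$, $n$, $K$ or $\alpha$.*

There are about $\log_2N$ dyadic ranges of sample sizes below $N$. At each $f$, only $O((\ln\ln N)^C)$ of them are exceptional.

*Remark.* Let $\mathcal F$ be symmetric and fix $\alpha<\frac12$. If $f\in s\mathcal F$ with $s<1$, then $f+(1-s)\mathcal F\subset\mathcal F$, so $\omega_+(\epsilon,\{f\},\mathcal F)\ge\frac12(1-s)\,\omega(\epsilon,\mathcal F)$. By (4), the order in (8) cannot be beaten even by an honest interval designed for that one $f$ and that one $n$. By Theorem 2, (9) is the minimax order, and so the sets $\mathcal K_f$ cannot all be empty.

The pilot is built from estimators that minimize $\Psi$ subject to finitely many linear constraints from the data. Estimators defined by such constraints originate with Nemirovski; see Juditsky and Nemirovski (2020). Uniform convexity forces these estimators to have unusually small bias at all but a few scales. This is a quantitative relative of the pointwise superefficiency found by Brown, Low and Zhao (1997).

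### 3.2. Examples

Theorem 3 applies to every ellipsoid and every linear functional whose modulus has order $\epsilon^r$ with $0<r<1$. It also applies to $Tf=f(0)$ over the Sobolev ball

$$\{f:\|f\|_p^p+\|f^{(m)}\|_p^p\le M^p\},\qquad m\ge1,\quad1<p<\infty,$$

for which $r=(m-1/p)/(m-1/p+1/2)$.

We do not claim that Condition B is necessary, but it cannot simply be dropped.

**Proposition 1.** *Let $\mathcal F=F(\beta,M)$ with $0<\beta<1$, let $Tf=f(0)$ and let $\alpha<\frac12$. For every confidence sequence of level $1-\alpha$ over $\mathcal F$ there are a single $f\in\mathcal F$ and a constant $c>0$ such that*

$$E_fL(C_n)\ge c\left(\frac{\ln\ln n}n\right)^{\beta/(2\beta+1)}$$

*for all $n=2^k$ with $k$ in a set of positive upper density.*

The Sobolev ball with $m=1$, $p=2$ and the class $F(\frac12,M)$ both have modulus of order $\epsilon^{1/2}$. Theorem 3 applies to the first and Proposition 1 to the second. The order of the modulus therefore does not determine what a confidence sequence can achieve at individual functions.

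### 3.3. The time needed to exclude a false value

In this section $C_n$ may be any Borel set. Write $\omega(\epsilon)=\omega(\epsilon,\mathcal G,\mathcal F)$. Under Condition A this function has an inverse $\delta(\eta)$ for small $\eta>0$.

**Theorem 4.** *Let $\mathcal G\subset\mathcal F$ be convex, let $\omega$ satisfy Condition A, and suppose that*

$$\omega\big(\epsilon\sqrt{\ln\ln(1/\epsilon)},\mathcal G\big)=o(\omega(\epsilon))\qquad\text{as }\epsilon\to0.\tag{10}$$

*Then, for every $0<\alpha<1$,*

$$\inf_{(C_n)}\ \limsup_{\eta\downarrow0}\ \delta(\eta)^2\sup_{f\in\mathcal G}E_f\,\tau(Tf+\eta)=2\ln\frac1\alpha,\tag{11}$$

*where the infimum is over all sequences of sets satisfying (3).*

The constant in (11) is that of Wald's one-sided test between two known functions at distance $\delta(\eta)$. It is approached here with $\alpha$ fixed and $f$ unknown. For an unknown normal mean, by Farrell's result, the corresponding limit superior is infinite. The conditions of Theorem 4 hold in the example of Section 2.3. We do not know whether (11) remains true for intervals.

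## 4. Proofs

The affine intervals in the following lemma are those of Donoho (1994) and Cai and Low (2004). We include the short proof.

**Lemma 1.** *Let $\mathcal G\subset\mathcal F$ be convex.*

*(a) For each $\delta>0$ there are $h\in H$ and $c\in\mathbb R$ such that $\delta\|h\|\le\omega(\delta,\mathcal G,\mathcal F)$ and*

$$Tg\le\langle h,g\rangle+c\quad(g\in\mathcal F),\qquad \langle h,f\rangle+c\le Tf+\omega(\delta,\mathcal G,\mathcal F)-\delta\|h\|\quad(f\in\mathcal G).\tag{12}$$

*(b) Given an observation $X$ with noise level $\epsilon$ and a number $z>0$, there are statistics $U^-,U^+$ such that $P_g(U^-\le Tg\le U^+)\ge1-e^{-z^2/2}$ for all $g\in\mathcal F$. Under $f\in\mathcal G$,*

$$|U^\pm-Tf|\le(1+|Z^\pm|/z)\,\omega_+(z\epsilon,\mathcal G,\mathcal F),\tag{13}$$

*where $Z^\pm$ are centred normal variables with variance at most one.*

*Proof.* Write $\omega=\omega(\delta,\mathcal G,\mathcal F)$. The convex set $\{(g-f,Tg-Tf):f\in\mathcal G,g\in\mathcal F\}$ contains the origin and is disjoint from the open convex set $\{(x,s):\|x\|<\delta,\ s>\omega\}$. A separating functional must have a positive coefficient of $s$. After normalizing it we obtain $h$ with

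$$Tg-Tf-\langle h,g-f\rangle\le\omega-\delta\|h\|.$$

Taking $g=f$ gives $\delta\|h\|\le\omega$, and $c=\sup_{g\in\mathcal F}(Tg-\langle h,g\rangle)$ gives (12).

For (b), take $\delta=z\epsilon$ and $U^+=X(h)+c+z\epsilon\|h\|$. The mean of $U^+$ exceeds $Tg$ by at least $z$ standard deviations for $g\in\mathcal F$. On $\mathcal G$ its bias is at most $\omega$, and its standard deviation is at most $\omega/z$. Obtain $U^-$ by applying this to $-T$, and use $P(|Z|>z)\le e^{-z^2/2}$. □

*Proof of Theorem 1.* Write $\omega_+(\epsilon)=\omega_+(\epsilon,\mathcal G,\mathcal F)$ and $w_k=\omega_+(\epsilon_k)$. Let

$$X_k=2^{-k}(S_{2^{k+1}}-S_{2^k}).$$

This observation has noise level $\epsilon_k$ and is independent of the data up to time $2^k$. For $j\ge1$ put $\alpha_j=\alpha/(j(j+1))$ and $\lambda_j=\sqrt{2\ln(1/\alpha_j)}>1$. Let $J_{k,j}$ be the interval, possibly empty, given by Lemma 1(b) from $X_k$ with $z=\lambda_j$.

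Say that $\theta\in\mathbb R$ is *challenged* at stage $k$ if $\operatorname{dist}(\theta,I_k)>w_k$. If this is its $j$th challenge and $\theta\notin J_{k,j}$, discard $\theta$. Let $C_n$ be the convex hull of the values not discarded at stages $0,\dots,k(n)$, and let $C_n=\mathbb R$ for $n<2$.

*Coverage.* Let $g\in\mathcal F$. The event that the $j$th challenge of $Tg$ occurs at stage $k$ is independent of $X_k$. Summing over $k$, the probability that $Tg$ is discarded at its $j$th challenge is at most $\alpha_j$. Since $\sum\alpha_j=\alpha$, (3) holds.

*Length.* Let $f\in\mathcal G$. Let $V_k$ be the supremum of $|Z^\pm_{k,j}|/\lambda_j$ over $j$ and both signs, where $Z^\pm_{k,j}$ are the variables in (13). Then $V_k$ is independent of $N_k$, and

$$P(V_k>v)\le2\sum_j\alpha_j^{v^2}\le2^{2-v^2},\qquad v\ge1.$$

Suppose that $\theta$ has not been discarded by the end of stage $k$. Put $x=|\theta-Tf|$, and let $j-1$ be the number of its challenges before stage $k$. Either $\theta$ is not challenged at stage $k$ or it lies in $J_{k,j}$. In both cases

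$$x\le\rho_k+(1+V_k)\,\omega_+(\lambda_j\epsilon_k).\tag{14}$$

A challenge at stage $i<k$ requires $Tf\notin I_i$ or $w_i<x$. By Condition A, $w_i\ge A^{-1}2^{r(k-i)/2}w_k$, so $w_i<x$ for at most $Cx/w_k$ indices $i<k$. Hence $j\le(1+N_k)(1+Cx/w_k)$. With $\zeta^2=\ln((2+N_k)/\alpha)\ge\ln2$ this gives $\lambda_j\le C\zeta+C\sqrt{x/w_k}$, and so

$$\omega_+(\lambda_j\epsilon_k)\le C\omega_+(\zeta\epsilon_k)+C\sqrt{xw_k}.$$

Insert this in (14) and use $C(1+V_k)\sqrt{xw_k}\le\frac12x+\frac12C^2(1+V_k)^2w_k$. The result is

$$x\le2\rho_k+C(1+V_k)^2\omega_+(\zeta\epsilon_k).$$

The length of $C_n$ is at most twice the right-hand side. Put $\bar\zeta^2=\ln((2+E_fN_k)/\alpha)$. Then $E_f\zeta\le\bar\zeta$ by Jensen's inequality, and $\omega_+(\zeta\epsilon_k)\le(1+\zeta/\bar\zeta)\,\omega_+(\bar\zeta\epsilon_k)$. Taking expectations and using $\epsilon_k\le2/\sqrt n$ gives (5). □

*Proof of Corollary 1.* Apply Lemma 1(b) to the pair $(\mathcal G,\mathcal G)$ and the observation $2^{-k}S_{2^k}$, with $z^2=4\ln(k+2)$. Let $I_k$ be the interval spanned by $U^-$ and $U^+$. For $f\in\mathcal G$ we have $E_fN_k\le\sum_{i\ge0}(i+2)^{-2}<1$ and $E_f\rho_k\le C\omega(\epsilon_k\sqrt{\ln(k+2)},\mathcal G)$. Now use (5). □

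Theorem 2 and Proposition 1 both follow from the next lemma.

**Lemma 2.** *Let $\alpha<\frac12$, $p=(1-2\alpha)/3$, and let the intervals $C_n$ satisfy (3). Let $f$ and $g_k$, $K<k\le2K$, be random elements of $\mathcal F$ with*

$$\|g_k-f\|\le a_k:=\tfrac12\epsilon_k\sqrt{\ln K},\qquad|Tg_k-Tf|\ge\Delta_k.$$

*If $K$ exceeds a constant depending only on $\alpha$, then $E\,P_{g_k}(L(C_{2^k})\ge\Delta_k)\ge p$ for all but $\sqrt K$ values of $k$. Here $E$ averages over $f$ and $g_k$.*

*Proof.* Put $\tau=\tau(Tf)$ and $s_k=2^k/(\ln K)^2$. Suppose that the inequality fails for $k$. An interval shorter than $\Delta_k$ that contains $Tg_k$ excludes $Tf$, so $EP_{g_k}(\tau\le2^k)\ge1-\alpha-p$.

Up to time $s_k$ the total variation distance between $P_{g_k}$ and $P_f$ is at most $a_k\sqrt{s_k}$, which is less than $p$ for large $K$. Thus $EP_{g_k}(\tau\le s_k)\le\alpha+p$, and so $EP_{g_k}(s_k<\tau\le2^k)\ge p$.

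At time $2^k$ the likelihood ratio has second moment at most $\exp(2^ka_k^2)=K^{1/4}$ under $P_f$. By the Cauchy–Schwarz inequality,

$$EP_f(s_k<\tau\le2^k)\ge p^2K^{-1/4}.$$

No time lies in more than $1+2\log_2\ln K$ of the windows $(s_k,2^k]$. Hence the number of such $k$ is at most $p^{-2}K^{1/4}(1+2\log_2\ln K)$, which is less than $\sqrt K$ for large $K$. □

*Proof of Theorem 2.* Take $f=0$. By symmetry and convexity there is $g_k\in\mathcal G$ with $\|g_k\|\le a_k$ and $|Tg_k|\ge\omega(a_k,\mathcal G)/4$. Apply Lemma 2 with $K$ running through the powers of two, and note that $\ln\ln2^k\le2\ln K$. □

*Proof of Proposition 1.* Let $\psi_j(x)=b\,2^{-j\beta}(1-2^j|x|)_+$ for $j\ge1$. Since $\beta<1$,

$$\sum_j|\psi_j(x)-\psi_j(y)|\le b\sum_j2^{-j\beta}\min(1,2^j|x-y|)\le M|x-y|^\beta$$

for small enough $b>0$. So $f=\sum_js_j\psi_j$, with independent fair signs $s_j$, lies in $\mathcal F$.

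Obtain $g_k$ by reversing $s_j$ for the smallest $j$ with $2\|\psi_j\|\le a_k$. Then $g_k$ has the same law as $f$, and

$$|Tg_k-Tf|\ge\Delta_k:=c(2^{-k}\ln k)^{\beta/(2\beta+1)}.$$

Put $D_K(f)=K^{-1}\sum_{K<k\le2K}P_f(L(C_{2^k})\ge\Delta_k)\in[0,1]$. Lemma 2 gives $ED_K\ge p-o(1)$. By Fatou's lemma some $f$ has $\limsup_KD_K(f)\ge p$. For this $f$, the set of $k$ with $P_f(L(C_{2^k})\ge\Delta_k)\ge p/2$ has positive upper density. □

*Proof of Theorem 3.* Theorem 1 applies with $\mathcal G=\mathcal F$. It therefore suffices to construct a pilot such that, uniformly in $f\in\mathcal F$,

$$\sum_kP_f(Tf\notin I_k)\le C,\qquad E_f\rho_k\le C\epsilon_k^r\ \ (k\notin\mathcal K_f),\qquad E_f\rho_k\le C\epsilon_k^r\{\ln(k+2)\}^{r/2}\ \ (k\ge0).\tag{15}$$

*Step 1: linear constraints.* Let $(h_j,c_j)$ be given by Lemma 1(a) with $\mathcal G=\mathcal F$ and $\delta=\epsilon_j$. Put $e_j=h_j/\|h_j\|$, with $e_j=0$ if $h_j=0$. Then $\|h_j\|\le C\epsilon_j^{r-1}$. By (12), $|Tx-\langle h_j,x\rangle|\le C\epsilon_j^r$ for $x\in\mathcal F-\mathcal F$. By homogeneity, for $g,g'\in\mathcal F$,

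$$|Tg-Tg'|\le C\epsilon_j^{r-1}|\langle e_j,g-g'\rangle|+C\epsilon_j^r\|g-g'\|_{\mathcal F}.\tag{16}$$

Note that $\|g-g'\|_{\mathcal F}\le1$. Set $t_{l,j}=\epsilon_l(3+l-j)$ for $0\le j\le l$, and define

$$B_l=\{g\in\mathcal F:|\langle e_j,g-f\rangle|\le t_{l,j}\text{ for }0\le j\le l\},\qquad\phi_l=\inf_{B_l}\Psi.$$

The convex sets $B_l$ contain $f$ and decrease with $l$. So $\phi_l$ is non-decreasing and lies in $[0,1]$.

Let $R=\lceil2/(1-r)\rceil$ and $\gamma_m=\frac12c_02^{-qRm}$. For $k\ge m$, call $(k,m)$ *steady* if $\phi_k-\phi_{k-m}\le\gamma_m$. Since $\sum_{k\ge m}(\phi_k-\phi_{k-m})\le m$,

$$\#\{k\ge m:(k,m)\text{ is not steady}\}\le m/\gamma_m.\tag{17}$$

*Step 2: estimators.* Fix $m\ge8$ and $k\ge Rm$, and put $l=k-m$. Let $y_j=2^{-k}S_{2^k}(e_j)=\langle e_j,f\rangle+\epsilon_kZ_j$. Define

$$\hat B=\{g\in\mathcal F:|\langle e_j,g\rangle-y_j|<\tfrac12t_{l,j}\text{ for }0\le j\le l\},$$

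$$\hat T_{k,m}=\sup\{Tg:g\in\hat B,\ \Psi(g)<\inf_{\hat B}\Psi+\gamma_m\}.$$

If $\hat B$ is empty, put $\hat T_{k,m}=\|h_l\|y_l+c_l$. This estimator is Borel measurable. Indeed $\inf_{\hat B}\Psi$ is upper semicontinuous in $y$, and $\sup\{Tg:g\in\hat B,\Psi(g)<a\}$ is lower semicontinuous in $(y,a)$.

By (16) with $j=l$, or by (12) if $\hat B$ is empty, we always have

$$|\hat T_{k,m}-Tf|\le C\epsilon_{k-m}^r(1+|Z_l|).\tag{18}$$

Let $\Omega_{k,m}$ be the event that $\epsilon_k|Z_j|\le\frac14t_{l,j}$ for all $j\le l$. Then

$$P_f(\Omega_{k,m}^c)\le\sum_{d\ge0}\exp\{-2^m(3+d)^2/32\}\le2\exp(-2^{m-2}).\tag{19}$$

Since $t_{k,j}/t_{l,j}\le2^{-m/2}(1+m/3)<\frac14$, on this event $B_k\subset\hat B\subset B_l$.

*Step 3: steady pairs have small error.* We claim that there is a constant $C_1$, not depending on $f$, $k$ or $m$, such that

$$|\hat T_{k,m}-Tf|\le C_1\epsilon_k^r\qquad\text{on }\Omega_{k,m},\text{ if }(k,m)\text{ is steady.}\tag{20}$$

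Let $g$ be any element in the supremum defining $\hat T_{k,m}$. Then $g\in B_l$ and $\Psi(g)<\phi_k+\gamma_m$. Choose $g^*\in B_k$ with $\Psi(g^*)<\phi_k+\gamma_m$. The midpoint of $g$ and $g^*$ lies in $B_l$, so Condition B gives

$$c_0\|g-g^*\|_{\mathcal F}^q\le\phi_k+\gamma_m-\phi_l\le2\gamma_m.$$

Thus $\|g-g^*\|_{\mathcal F}\le2^{-Rm}$. Now apply (16) at the coarser scale $j=k-Rm$, where

$$|\langle e_j,g-g^*\rangle|\le2t_{l,j}\le2\epsilon_k2^{m/2}(3+Rm).$$

Since $(1-r)R\ge2$, we obtain

$$|Tg-Tg^*|\le C\epsilon_k^r\left\{2^{-(1-r)Rm/2}\,2^{m/2}(3+Rm)+2^{rRm/2}\,2^{-Rm}\right\}\le C\epsilon_k^r.$$

Finally, (16) with $j=k$ gives $|Tg^*-Tf|\le C\epsilon_k^r$. This proves (20).

*Step 4: the pilot.* Put $m_k=8+\lceil\log_2\ln k\rceil$. Choose $k_0\ge3$ so that $k\ge Rm_k$ for all $k\ge k_0$. For such $k$ let

$$I_k=\Big[\min_{8\le m\le m_k}\hat T_{k,m}-C_1\epsilon_k^r,\ \ \max_{8\le m\le m_k}\hat T_{k,m}+C_1\epsilon_k^r\Big].$$

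For $k<k_0$ let $I_k$ be the single point $2^{-k}S_{2^k}(h_k)+c_k$, which has $E_f\rho_k\le C\epsilon_k^r$.

By (19) and (20), $P_f(Tf\notin I_k)\le2\exp(-2^{m-2})$ whenever $(k,m)$ is steady and $8\le m\le m_k$. If all these pairs are steady, the choice $m=m_k$ bounds the probability by $2k^{-2}$. Otherwise classify $k$ by the smallest $m\ge8$ for which $(k,m)$ is not steady. If this $m$ exceeds 8, then $(k,m-1)$ is steady. By (17),

$$\sum_kP_f(Tf\notin I_k)\le k_0+\sum_{k\ge1}\frac2{k^2}+\frac8{\gamma_8}+\sum_{m>8}\frac{2m}{\gamma_m}\exp(-2^{m-3})<\infty.$$

The right-hand side does not depend on $f$, which gives the first part of (15).

Let $\mathcal K_f$ consist of the $k\ge k_0$ for which some $(k,m)$ with $8\le m\le m_k$ is not steady. By (17),

$$\#(\mathcal K_f\cap[0,K])\le\sum_{m=8}^{m_K}m/\gamma_m\le C(\ln K)^{qR+1}.$$

For $k\ge k_0$ outside $\mathcal K_f$, (18)–(20) and the Cauchy–Schwarz inequality give

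$$E_f\rho_k\le2C_1\epsilon_k^r+C\epsilon_k^r\sum_{m\ge8}2^{rm/2}\exp(-2^{m-3})\le C\epsilon_k^r.$$

For any $k\ge k_0$, (18) alone gives $E_f\rho_k\le C\epsilon_k^r\sum_{m=8}^{m_k}2^{rm/2}\le C\epsilon_k^r(\ln k)^{r/2}$. This completes (15). □

*Proof of Theorem 4.* Choose $t\in(0,1)$ with $At^r\le\frac12$. For $0<\delta\le t$, the vector $h$ of Lemma 1(a) satisfies

$$\omega(x)\le\omega(\delta)+(x-\delta)\|h\|\quad(x\ge0),\qquad\|h\|\ge t\,\omega(\delta)/\delta.\tag{21}$$

The first inequality follows from (12). The second follows from the first with $x=\delta/t$, because $\omega(\delta/t)\ge2\omega(\delta)$. In particular, $\omega$ is strictly increasing on $(0,t]$. It is continuous there and $\omega(0+)=0$, so $\delta(\eta)$ is defined for $0<\eta<\omega(t)$.

*Lower bound.* Given $\delta'>\delta(\eta)$, convexity provides $f\in\mathcal G$ and $g\in\mathcal F$ with $Tg=Tf+\eta$ and $\|g-f\|\le\delta'$. The time $\tau=\tau(Tg)$ has $P_g(\tau<\infty)\le\alpha$. If $E_f\tau<\infty$, the Kullback–Leibler divergence between the stopped experiments is $\frac12\|g-f\|^2E_f\tau$. Applying the data processing inequality to the event $\{\tau<\infty\}$ shows that this is at least $\ln(1/\alpha)$. Let $\delta'\downarrow\delta(\eta)$.

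*Construction.* We use a likelihood ratio with a predictable estimate of the alternative, as in Wald (1947) and Robbins and Siegmund (1974). Fix $\kappa\in(0,1)$ and an integer $k_0$, to be chosen below.

Let $U_k$ be the statistic $U^+$ of Lemma 1(b) for the pair $(\mathcal G,\mathcal G)$, computed from $2^{-k}S_{2^k}$ with $z^2=8\ln(k+2)$. By (10), under $f\in\mathcal G$,

$$|U_k-Tf|\le b_k(1+|Z_k|),\qquad b_k=o(\omega(\epsilon_k)),\qquad P_f(U_k<Tf)\le(k+2)^{-4},\tag{22}$$

where $b_k$ does not depend on $f$.

Fix $\theta$. Put $\delta_k=0$ if $k<k_0$ or $\theta\le U_k$. Otherwise let $\delta_k$ be the largest number of the form $t(1-\kappa)^i$, $i\ge0$, for which $\eta_k:=\omega(\delta_k)\le\theta-U_k$. Let $(h_k,c_k)$ be given by Lemma 1(a) for $(\mathcal G,\mathcal F)$ at $\delta_k$. Put $M_n=0$ for $n\le1$, and on $(2^k,2^{k+1}]$ let

$$dM_n=\frac{\delta_k}{\|h_k\|}\big\{(\theta-c_k)\,dn-dS_n(h_k)\big\}-\frac{\delta_k^2}2\,dn,$$

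with $dM_n=0$ when $\delta_k=0$. Remove $\theta$ from $C_n$ from the first time $\tau$ at which $M_n$ reaches $\ln(1/\alpha)$.

If $g\in\mathcal F$ and $Tg=\theta$, then (12) shows that $e^{M_n}$ is a supermartingale under $P_g$. The maximal inequality for non-negative supermartingales gives (3).

*Upper bound.* Let $f\in\mathcal G$ and $\theta=Tf+\eta$. By (12) and (21), when $\delta_k>0$ the drift of $M$ on $(2^k,2^{k+1}]$ is at least

$$\frac{\delta_k^2}2+\frac{\delta_k(\eta-\eta_k)}{\|h_k\|}\ \ge\ (1-\kappa)\frac{\delta_k^2}2-\frac{\delta_k^2}{t}\mathbf 1_{D_k},$$

where $D_k=\{\delta_k>0,\ \eta_k-\eta>\kappa t\eta_k/2\}$.

Since $\eta_k-\eta\le Tf-U_k$, on $D_k$ we have $U_k<Tf$ and $\omega(\delta_k)\le C(1+|Z_k|)\,\omega(\epsilon_k)$. Condition A then gives $\delta_k\le C\epsilon_k(1+|Z_k|)^{1/r}$. By (22) and the Cauchy–Schwarz inequality,

$$2^kE_f(\delta_k^2\mathbf 1_{D_k})/t\le C(k+2)^{-2},$$

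with $C$ independent of $f$, $\eta$ and $k_0$. Choose $k_0$ so that these terms sum to at most $\kappa$ over $k\ge k_0$.

Write $d_n=\delta_k$ for $n\in(2^k,2^{k+1}]$, and $d_n=0$ for $n\le1$. Optional stopping at $\tau\wedge N$, followed by $N\to\infty$, yields

$$(1-\kappa)\,E_f\int_0^\tau d_n^2\,dn\le2\ln(1/\alpha)+2\kappa.\tag{23}$$

Let $\delta=\delta(\eta)$, with $\eta$ so small that $\kappa/\delta^2\ge2^{k_0}$. By (21), $\omega((1-\kappa)\delta)\le(1-\kappa t)\eta$. Hence $\delta_k\ge(1-\kappa)^2\delta$ whenever $k\ge k_0$ and $U_k-Tf\le\kappa t\eta$. The stages with $2^k<\kappa/\delta^2$ end by time $2\kappa/\delta^2$. Therefore (23) gives

$$\delta^2E_f\tau\le\frac{2\ln(1/\alpha)+2\kappa}{(1-\kappa)^5}+2\kappa+\sum_{k:\,2^k\delta^2\ge\kappa}2^k\delta^2\,P_f(U_k-Tf>\kappa t\eta).$$

For $k$ in this sum, Condition A and concavity give $\omega(\epsilon_k)\le C\eta\,(2^k\delta^2)^{-r/2}$, where $C$ may depend on $\kappa$. By (22) and Markov's inequality with exponent $4/r$, the $k$th probability is at most $o(1)(2^k\delta^2)^{-2}$ as $\eta\to0$, uniformly in $f$ and $k$. So the sum tends to zero. Since $\kappa$ is arbitrary, (11) follows. □
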